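\documentclass[aps,prx,onecolumn]{revtex4}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Gate Lower Bounds for Quantum Inference on Bayesian Networks\\ with Black-Box Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low, Yoder and Chuang sample the posterior of a Bayesian network with $n$ nodes and indegree $m$ using $\mathcal{O}(n)$ qubits and $\mathcal{O}(n2^mp^{-1/2})$ gates, where $p$ is the probability of the evidence. We prove that this product is optimal, up to a factor $\mathcal{O}(m+\log n)$, among algorithms that use $\mathcal{O}(n)$ qubits and, like theirs, access the evidence only through its phase flip, charged at one gate per evidence bit. The bound holds for $m$ above a constant, $p\le4^{-m}$ and $\log(1/p)\le cn/(m^2\log n)$, with $c$ a constant. The network is known in full, and unlimited classical computation, classical memory and feed-forward are allowed. With $Rn$ qubits, $R\le2^m$, the bound weakens by at most a factor $R$. For algorithms without feed-forward we determine the worst-case tradeoff in the same range: it is $n2^m(Rp)^{-1/2}$ gates, up to factors polynomial in $m$ and $\log n$.
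\end{abstract}

\maketitle

\section{Introduction}

Must a quantum computer reread its model at every step of an inference? A Bayesian network with $n$ binary nodes and indegree $m$ stores up to $n2^m$ probabilities. A classical sampler reads only $n$ of them per trial, so rejection sampling on evidence of probability $p$ takes time $\mathcal{O}(nm/p)$. Low, Yoder and Chuang \cite{LYC} used amplitude amplification \cite{BHMT} to reduce the number of trials to $\mathcal{O}(p^{-1/2})$. Each of their trials, however, runs through every table in full, and the total is $\mathcal{O}(n2^mp^{-1/2})$ gates.

Both factors have familiar explanations. The optimality of Grover search \cite{BBBV,Zalka} accounts for $p^{-1/2}$. Counting shows that a circuit for one coherent table lookup must be nearly as large as the table \cite{JR}. But these two bounds cannot simply be multiplied. The tables are known in advance, and an algorithm has far more gates at its disposal than are needed to describe them.

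Indeed, the product can be beaten. Building on mass production \cite{Uhlig,Kretschmer}, Huggins, Khattar and Wiebe \cite{HKW} observed that sharing the lookups among $R$ parallel trials saves a factor of about $\sqrt R$ in amplitude amplification. They also used resource states and feed-forward to nearly halve the cost of sequential lookups, and asked how much more can be saved. Adaptive teleportation of lookups is developed further in \cite{Dalzell}. The lower bounds closest to our question concern queries. Kimmel, Lin and Lin \cite{KLL} study search with two oracles of different costs, and Refs.~\cite{HHL,GJX} prove query--space tradeoffs for problems with short outputs. These results do not apply here, because $\mathcal{O}(n)$ qubits already suffice for the optimal number of queries. What must be bounded is the work between queries, all of which concerns data that the algorithm knows.

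In this paper we bound that work. The algorithm is directed by a classical controller that knows the network, computes for free, and may choose each gate in light of all earlier measurements. It accesses the evidence only through the phase flip used in \cite{LYC}, at a cost of one gate per evidence bit. Write $L=\log(n2^m)$ and $\bar R=\min\{R,2^m\}$, with logarithms to base two. For $m$ above a constant and $p=2^{-\ell}$ with $m\le\ell\le cn/(m^2\log n)$, we construct a network on which every such algorithm with $Rn$ qubits needs
\begin{equation}\label{intro}
\Omega\left(\frac nL\min\left\{\frac1p,\ \frac{2^m}{\bar R\sqrt p}\right\}\right)
\end{equation}
gates. With $\mathcal{O}(n)$ qubits, then, the better of classical rejection sampling and the algorithm of \cite{LYC} is optimal in this model up to a factor $\mathcal{O}(L)$. Without feed-forward we improve $\bar R$ to $\sqrt{\bar R}$, and we show that this bound is attained for every $R\ge4$, up to a factor polynomial in $L$.

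The proof cuts the computation into segments, each too short to describe most of the tables. We show that, outside a short list of candidates, a segment advances the search only as far as $\mathcal{O}(R)$ Grover iterations would, however many of its gates are spent on queries. Cutting into segments and replacing the quantum memory by a maximally mixed state are standard in time--space tradeoffs \cite{KSW}. Our short lists adapt the ideas of presampling \cite{Unruh} and density restoration \cite{GPW}, and we finish with the polynomial method \cite{BBCMW}. The hard network uses the hashing recursion of Christiani, Pagh and Thorup \cite{CPT}.

Section~\ref{model} defines the model and Section~\ref{network} builds the network. Section~\ref{segments} reduces the problem to a single segment. Our main result is proved in Section~\ref{lower}. The matching circuits are given in Section~\ref{upper}, and Section~\ref{conclusion} describes what is left unresolved.

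\section{Inference with Black-Box Evidence}
\label{model}

A Bayesian network is a directed acyclic graph on $n$ binary variables. Each node carries a table giving its distribution for every setting of its at most $m$ parents. We fix a set $\mathcal Q$ of query variables and a set $\mathcal E$ of $w$ evidence variables. The task is to sample from $P(\mathcal Q|\mathcal E=e)$.

\begin{defn}\label{algorithm}
An \emph{inference algorithm} consists of a register of qubits, initially all $\ket0$, and a classical controller. The controller knows the network and has unlimited computation, memory and randomness, but is not given $e$. It issues instructions of three kinds, on qubits of its choice:
\begin{enumerate}
\item Gate: apply any two-qubit unitary, at cost $1$.
\item Measurement: measure a qubit in the computational basis, optionally resetting it, at cost $1$.
\item Query: apply the controlled phase flip $\hat I-2\hat\Pi_e$, where $\hat\Pi_e=\ket1\bra1\otimes\ket e\bra e$, at cost $w$.
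\end{enumerate}
The controller then outputs a value for $\mathcal Q$. The cost $T$ is the largest total cost of a run. The algorithm is \emph{oblivious} if its instructions do not depend on the measurement outcomes.
\end{defn}

The price of a query is, up to a constant, its gate count in \cite{LYC}. That algorithm uses $e$ only to flip a phase and to test for success, so it fits the definition. Restricting to worst-case cost loses little: an algorithm with expected cost $T$ and success probability $2/3$ still succeeds with probability $1/2$ when stopped at cost $6T$.

Some restriction on access to $e$ is necessary, since a controller that knew $e$ could sample for free. Charging for classical time would not make an unconditional bound accessible either. Inference on the networks below is an NP search problem, so a superpolynomial bound with explicit evidence would prove $\mathrm{NP}\not\subseteq\mathrm{BQP}$.

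\section{A Hard Network}
\label{network}

Throughout Sections~\ref{network}--\ref{lower}, we assume that
\begin{equation}\label{range}
m_0\le m\le\ell,\qquad n\ge Cm^2\ell\log\ell,
\end{equation}
where $m_0$ and $C$ are sufficiently large constants. Put $N=2^\ell$. The query variables will be $\ell$ uniform root bits $x$, and the evidence will be a long hash of $x$. We want the hashes of any $t=\lfloor\kappa2^m\rfloor$ inputs to be jointly hard to guess, where $\kappa$ is a constant chosen below. A node can compute any Boolean function of $m$ earlier nodes, and the \emph{size} of a map will mean the number of nodes used to compute it.

\begin{defn}
A map $\Gamma=(\Gamma_1,\dots,\Gamma_d):U\to\Sigma^d$ is \emph{$\epsilon$-isolating} if every nonempty $S\subseteq U$ with $|S|\le t$ contains an $x$ such that $\Gamma_i(x)\notin\Gamma_i(S\setminus\{x\})$ for at least $(1-\epsilon)d$ positions $i$. We call such an $x$ isolated in $S$.
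\end{defn}

A random function is $t$-wise independent if its values at any $t$ or fewer points are independent and uniform. The next proof alternates between isolation and independence as in \cite{CPT}, which builds on \cite{Siegel}. To keep the size nearly linear in $\ell$ we mix with linear-size codes, a device used for hashing in \cite{IKOS}.

\begin{lem}\label{isolate}
There is a constant $\kappa\le1/32$ for which a $\frac12$-isolating map $\Gamma:\{0,1\}^\ell\to(\{0,1\}^m)^\ell$ of size $\mathcal{O}(m^2\ell\log\ell)$ exists.
\end{lem}

\begin{proof}
Spielman \cite{Spielman} gives binary linear codes of dimension $k$, length $\mathcal{O}(k)$ and distance $\Omega(k)$, encoded by $\mathcal{O}(k)$ XOR gates. Repeat and pad the codewords, and transpose the encoding circuit. This yields an integer $\rho$ and a constant $0<\delta\le1/2$ with the following property. For all $k'\ge\rho k$, there is a linear map $\Lambda:\mathbb F_2^{k'}\to\mathbb F_2^k$ of size $\mathcal{O}(k')$ that remains surjective when any $\delta k'$ or fewer input bits are fixed. Put $\epsilon=\delta/2$, choose $\kappa\le1/32$ with $(2\kappa)^{\epsilon/2}\le1/16$, and fix an integer $d_0\ge\max\{4/\epsilon,\rho\}$. We use three operations.

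\emph{Fixing.} Suppose that $\Gamma:\{0,1\}^u\to(\{0,1\}^\beta)^d$ is $t$-wise independent. If a set of $j\le t$ inputs has no isolated element, then at least $\epsilon dj/2$ of its $dj$ symbols repeat the symbol of an earlier input at the same position. This has probability at most $2^{dj}(t/2^\beta)^{\epsilon dj/2}$. Summing over sets, some realization of $\Gamma$ is $\epsilon$-isolating provided that
\[
2^{u+d}(t/2^\beta)^{\epsilon d/2}\le1/4.
\]
This holds if $\beta\ge m-1$ and $d\ge u\ge1$. It also holds if $\beta=2m$ and $d=d_0u/m\ge2$, since we may assume $\epsilon m\ge8$.

\emph{Pairing.} If $\Gamma$ and $\Gamma'$ are $\epsilon$-isolating with $d$ positions, then $(x,x')\mapsto(\Gamma_i(x),\Gamma'_i(x'))_{i\le d}$ is $\delta$-isolating. Given a set of pairs, choose $x$ isolated among the first coordinates, and then $x'$ isolated among the partners of $x$.

\emph{Mixing.} Let $\Gamma:U\to\Sigma^d$ be $\delta$-isolating. Let $f_1,\dots,f_d:\Sigma\to\{0,1\}^a$ be independent of each other and each $t$-wise independent, with $da\ge\rho k$. Then $x\mapsto\Lambda(f_1(\Gamma_1(x)),\dots,f_d(\Gamma_d(x)))$ is $t$-wise independent with $k$ output bits. To see this, take $x$ isolated in $S$ and condition on all the values of the $f_i$ used by $S\setminus\{x\}$. At most $\delta d$ blocks for $x$ are fixed and the rest are uniform, so the output at $x$ is uniform. Induct on $|S|$.

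We now construct $t$-wise independent functions $H_u$ from $u$ bits to $um$ bits, for $u=4m,8m,16m,\dots$. Start with a constant map on a one-point set, having $d=4m$ symbols of $m-1$ bits. Pair it with the map that repeats one new input bit $d$ times. Mix, using uniformly random tables $f_i:\{0,1\}^m\to\{0,1\}^{\rho m}$ and $k=4m^2$. Then drop one bit from each $m$-bit output symbol and fix. Each round adds one input bit and $\mathcal{O}(m^2)$ nodes. Stopping after the mixing in round $4m$ gives $H_{4m}$, of size $\mathcal{O}(m^3)$.

Given $H_u$, keep $d=d_0u/m$ output symbols of $2m$ bits, fix, and pair the result with itself. Mix, using independent copies of $H_{4m}$ and $k=2um$. This is permitted because $4m^2d\ge\rho k$, and it gives $H_{2u}$. The sizes satisfy $\mathrm{size}(H_{2u})\le2\,\mathrm{size}(H_u)+\mathcal{O}(um^2)$, so $H_u$ has size $\mathcal{O}(um^2\log u)$. Finally take $\ell\le u\le4\ell$, restrict $H_u$ to $\ell$ input bits and $\ell$ output symbols of $m$ bits, and fix.
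\end{proof}

The network computes $\Gamma(x)$ from the roots. It then computes $w=\ell\lfloor n/2\ell\rfloor$ evidence bits,
\begin{equation}
e(x)=\big(F_1(\Gamma_1(x)),\dots,F_\ell(\Gamma_\ell(x))\big),
\end{equation}
from tables $F_i:\{0,1\}^m\to\{0,1\}^{w/\ell}$. Constant nodes bring the total to $n$. Note that $n/4\le w\le n/2$. We choose $F=(F_1,\dots,F_\ell)$ uniformly at random, and we write $Y=\{e(x):x\in\{0,1\}^\ell\}$ for the set of possible evidence strings.

It is convenient to express all estimates in powers of $Z=2^{w/100}$. By Eq.~\eqref{range}, $t\le2^m\le N\le Z$.

\begin{lem}\label{spread}
Every $J\subseteq\{0,1\}^w$ with $|J|\le t$ satisfies $\Pr_F[J\subseteq Y]\le Z^{-49|J|}$. Moreover, $x\mapsto e(x)$ is injective except with probability $Z^{-48}$.
\end{lem}

\begin{proof}
If $x$ is isolated in $S$, at least $w/2$ bits of $e(x)$ remain uniform given the hashes of the rest of $S$. By induction, $j\le t$ distinct inputs have prescribed hashes with probability at most $Z^{-50j}$. There are at most $N^j$ choices of inputs, which gives the first claim. Likewise, each of the fewer than $N^2$ pairs of inputs collides with probability at most $Z^{-50}$.
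\end{proof}

When the hash is injective, every $e\in Y$ has probability $p=1/N$ and its posterior is concentrated on one $x$. We say that an algorithm \emph{succeeds} if it outputs this $x$ with probability at least $1/2$, for $e$ drawn from the network. Any sampler with total variation error at most $1/2$ succeeds. The algorithm is chosen after $F$, and it may depend on $F$ arbitrarily.

\section{Segments and Their Sensitivity}
\label{segments}

After fixing the controller's randomness in the best way, an algorithm is a tree of instructions that branches at measurements. Put
\begin{equation}
q=\lfloor c_1t/L\rfloor,\qquad s=qw,
\end{equation}
where $c_1\le1/800$ is a small constant. We assume $q\ge1$ until Section~\ref{time}. A \emph{segment} is an instruction tree with at most $q$ queries and at most $s$ other instructions on each path. We cut an algorithm into segments by starting a new one as soon as either limit is reached. A run of cost at most $T$ then meets at most $K=\lfloor T/s\rfloor+1$ segments.

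A segment can write out some elements of $Y$ and search among them at full speed. We set these elements aside.

\begin{defn}
A \emph{mask} for a segment assigns a subset of $Y$ to each query node, such that the union of these subsets along any path has at most $t$ elements. For $M\subseteq Y$, let $\hat V_M$ be the isometry that runs the segment and records its measurement outcomes, with each query flipping the phase of exactly those strings in $M$ that are not masked at that query. Write $\hat V_e=\hat V_{\{e\}}$. The segment has \emph{sensitivity at most $\Delta$} on a subspace if there is a mask such that every $\psi$ in the subspace satisfies
\begin{equation}\label{sens}
\sum_{e\in Y}\|(\hat V_e-\hat V_\emptyset)\psi\|^2\le\Delta^2\|\psi\|^2.
\end{equation}
\end{defn}

The following is the hybrid argument of \cite{BBBV}, applied to masked segments.

\begin{lem}\label{hybrid}
Let the hash be injective. Suppose that an algorithm succeeds, that each run meets at most $K$ segments, and that each segment has sensitivity at most $\Delta$ on the states it can receive. Then
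\begin{equation}\label{hyb}
\sqrt{N/2}\le\sqrt{Kt+1}+K\Delta.
\end{equation}
\end{lem}

\begin{proof}
Let $\Psi_e$ and $\Psi_\emptyset$ be the final states, including the record of outcomes, when every segment is run as $\hat V_e$ or as $\hat V_\emptyset$. Their difference telescopes into $K$ terms. In term $j$, the first $j-1$ segments are run as $\hat V_\emptyset$, the next contributes $\hat V_e-\hat V_\emptyset$, and an isometry follows. Different records are orthogonal, so Eq.~\eqref{sens} applies to each term. The triangle inequality gives $(\sum_e\|\Psi_e-\Psi_\emptyset\|^2)^{1/2}\le K\Delta$.

Say that a complete record \emph{lists} $e$ if $e$ is masked somewhere on its path or is the hash of its output. Let $\hat P_e$ project onto these records. On a record that does not list $e$, the true run with evidence $e$ agrees with $\Psi_e$, and the output is wrong. The success probability for $e$ is therefore at most $\|\hat P_e\Psi_e\|^2$. A record lists at most $Kt+1$ strings, so $\sum_e\|\hat P_e\Psi_\emptyset\|^2\le Kt+1$. One more triangle inequality proves Eq.~\eqref{hyb}.
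\end{proof}

Grouping together the $i$th queries of all paths, we may write
\begin{equation}\label{slots}
\hat V_M=\hat U_q\hat O_{q,M}\cdots\hat U_1\hat O_{1,M}\hat U_0,\qquad
\hat O_{i,M}=\hat I-2\sum_{e\in M}\hat\Pi_{e,i}.
\end{equation}
Here the $\hat U_i$ are isometries. The projector $\hat\Pi_{e,i}$ acts as $\hat\Pi_e$ on the qubits of query $i$, and it vanishes on records for which $e$ is masked at that query or the path has already ended. For each $i$ these projectors are mutually orthogonal. With superscripts denoting the factors after and before query $i$,
\begin{equation}\label{telescope}
\hat V_e-\hat V_\emptyset=-2\sum_{i=1}^q\hat V_e^{>i}\,\hat\Pi_{e,i}\,\hat V_\emptyset^{<i}.
\end{equation}
It follows that, even with the empty mask and with $e$ ranging over all strings,
\begin{equation}\label{crude}
\sum_{e\in\{0,1\}^w}\|(\hat V_e-\hat V_\emptyset)\psi\|^2\le4q^2\|\psi\|^2.
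\end{equation}

Fix a $\xi$-net of the two-qubit unitaries, with $\xi=1/(4qs)$ and $\xi^{-\mathcal{O}(1)}$ elements. Call a segment \emph{discrete} if its gates lie in this net. Rounding all gates changes each partial product in Eq.~\eqref{telescope} by at most $s\xi$ in norm. For a unit vector $\psi$ and a fixed mask, the square root of the left side of Eq.~\eqref{sens} therefore changes by at most $4qs\xi=1$. So it suffices to study discrete segments.

On $n2^m$ qubits, a discrete gate or a measurement is described by $\mathcal{O}(L)$ bits, and a query by $\mathcal{O}(wL)$ bits. Since $sL\le c_1tw$, we can choose $c_1$ so that
\begin{equation}\label{count}
\#\{\text{partial paths of instructions and outcomes in discrete segments}\}\le2^{\mathcal{O}(sL)}\le Z^t.
\end{equation}

\section{Circuit Lower Bounds}
\label{lower}

Equation~\eqref{count} counts paths. There are far more trees, because a controller with feed-forward can answer arbitrary questions about the tables, so a union bound over segments is unavailable. Section~\ref{announce} instead treats a segment as a classical conversation, and Section~\ref{adaptive} deduces that its sensitivity is $\mathcal{O}(R)$. Section~\ref{oblivious} obtains $\mathcal{O}(\sqrt{\bar R})$ for oblivious segments. The gate counts follow in Section~\ref{time}.

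\subsection{Announcing Likely Evidence}
\label{announce}

Let $F\mapsto\sigma_F$ be any assignment of discrete segments on $n2^m$ qubits to tables. A \emph{server} that knows $F$ sends the instructions of $\sigma_F$, one at a time, to a \emph{client} that does not. The client answers each measurement instruction with a bit, which selects the branch. After each query instruction, the server also makes announcements, defined as follows by induction on the length of the transcript.

For a transcript $h$, let $\mathcal F_h$ be the set of tables for which the server would send its messages in $h$ in response to the client's. Put $\mu(h)=\Pr[F\in\mathcal F_h]$, and let $B(h)$ be the set of strings announced so far. With $\gamma=Z^{-20}$, call a set $J$ \emph{likely at $h$} if it is disjoint from $B(h)$, has $1\le|J|\le q$, and satisfies
\begin{equation}
\Pr[F\in\mathcal F_h,\ J\subseteq Y]>\gamma^{|J|}\mu(h).
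\end{equation}
If some likely set is contained in $Y$, the server announces the first one and repeats with the new transcript. Otherwise it says ``proceed.'' If $|B(h)|$ reaches $t/2$, the conversation stops with an \emph{overflow}. At all times $|B(h)|\le t/2+q\le t$.

\begin{lem}\label{overflow}
Except with probability $2Z^{-25}$ over $F$, no sequence of client replies causes an overflow.
\end{lem}

\begin{proof}
Since $Y$ has at most $N^j$ subsets of size $j$, at most $(N/\gamma)^j$ sets of that size are likely at any transcript. Consider a transcript that overflows with $b$ announced strings. It is determined by three pieces of data: its path of instructions and outcomes; for each announced string, the index of its query and whether it begins a new set; and the rank of each announced set among the likely sets of its size. By Eq.~\eqref{count}, there are at most $Z^t(2qN/\gamma)^b\le Z^{24b}$ such transcripts, because $t\le2b$ and $2q\le Z$. Each is consistent with $F$ only if its $b$ strings lie in $Y$, which has probability at most $Z^{-49b}$ by Lemma~\ref{spread}. Sum over $b$.
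\end{proof}

Now let the client privately guess a string just after the ``proceed'' of each of $k\le q$ queries, whose indices are fixed in advance. It \emph{wins} if it makes all $k$ guesses, they are distinct elements of $Y$, and none had been announced at the time it was made.

\begin{lem}\label{guess}
Any client, classical or quantum, that starts with no information about $F$ wins with probability at most $Z^{-18k}$.
\end{lem}

\begin{proof}
Given $F$, the probability of reaching a transcript $h$ with guesses $g$ so far has the form $\mathbf 1[F\in\mathcal F_h]\,\pi(h,g)$, where $\pi$ does not depend on $F$. For $A\subseteq\{1,\dots,k\}$, let $E_A$ be the event that the guesses indexed by $A$ meet the winning conditions. Thus $\Pr[E_\emptyset]=1$.

Suppose that $E_A$ occurs, and let $j=\max A$. Let $h$ be the transcript just before the ``proceed'' that precedes guess $j$. Let $A'\subseteq A$ index the guesses that lie in $B(h)$. Then $j\notin A'$, and the guesses indexed by $A\setminus A'$ form a set $J$ disjoint from $B(h)$. For every such $h$ and $J$,
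\begin{equation}\label{proceed}
\Pr[F\in\mathcal F_h,\ \text{the server next says ``proceed,''}\ J\subseteq Y]\le\gamma^{|J|}\mu(h).
\end{equation}
Indeed, the event is impossible if $J$ is likely, and otherwise the bound holds by definition.

Fix $A'$. Call $(h,g)$ admissible if $h$ is a transcript without overflow in the announcement phase preceding guess $j$, and the guesses indexed by $A'$ are distinct, lie in $B(h)$, and were unannounced when made. Apply Eq.~\eqref{proceed} and sum over the value of guess $j$. The contribution of $A'$ to $\Pr[E_A]$ is then at most
\[
\gamma^{|A\setminus A'|}\sum_{(h,g)\ \mathrm{admissible}}\pi(h,g)\mu(h).
\]
The sum is the expected number of admissible pairs visited in a run. A run visits at most $t$ of them, since $B(h)$ grows with each announcement. It visits one only if $E_{A'}$ occurs, since announced strings lie in $Y$. Hence
\[
\Pr[E_A]\le t\sum_{A'\subsetneq A}\gamma^{|A\setminus A'|}\Pr[E_{A'}].
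\]
There are at most $q^i$ subsets $A'$ with $|A\setminus A'|=i$. Induction on $|A|$ now gives $\Pr[E_A]\le(2qt\gamma)^{|A|}$, and $2qt\gamma\le Z^{-18}$.
\end{proof}

\subsection{Segments with Feed-Forward}
\label{adaptive}

A quantum memory of $Rn$ qubits can raise the winning probability by a factor of at most $2^{Rn}$, which pays for only $\mathcal{O}(R)$ guesses. We use this to show that $\hat V_M$ is close to a polynomial of degree $\mathcal{O}(R)$ in the indicator vector of $M$.

\begin{lem}\label{adaptivelemma}
Fix an integer $0\le R\le2^m$. Except with probability $4Z^{-7}$ over $F$, every segment on $n2^m$ qubits has sensitivity at most $300R+7$ on the states in which all but the first $Rn$ qubits are $\ket0$.
\end{lem}

\begin{proof}
Put $r=100R+2$. Call $F$ bad if some discrete segment does not have sensitivity at most $3r$ on this subspace. Let $\sigma_F$ be such a segment when $F$ is bad, and the empty segment otherwise. Run the conversation of Section~\ref{announce} for this assignment. If $F$ admits no overflow, masking at each query the strings announced up to its ``proceed'' defines a mask for $\sigma_F$. We show that, except with probability $4Z^{-7}$, this mask exists and certifies sensitivity at most $3r$. Every bad $F$ must then lie in the exceptional set, and rounding proves the lemma.

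\emph{Expansion.} The product in Eq.~\eqref{slots} is linear in each of its $q$ query slots, and hence is a linear function of $\bigotimes_i\hat O_{i,M}$. Telescoping separately for each $e$ gives
\[
\bigotimes_{i=1}^q\hat O_{i,M}
=\prod_{e\in M}\Big(\hat I-2\sum_{i=1}^q\hat I^{\otimes(i-1)}\otimes\hat\Pi_{e,i}\otimes\hat O_{i+1,\{e\}}\otimes\cdots\otimes\hat O_{q,\{e\}}\Big).
\]
Terms that place two different projectors in one slot vanish. Therefore
\begin{equation}\label{expansion}
\hat V_M=\sum_{J\subseteq M}\hat C_J,\qquad
\hat C_J=(-2)^{|J|}\sum_{\iota}\hat V_{J,\iota},
\end{equation}
where $\iota$ ranges over the injections $J\to\{1,\dots,q\}$. In $\hat V_{J,\iota}$, slot $\iota(e)$ holds $\hat\Pi_{e,\iota(e)}$, and every other slot $i$ holds $\hat O_{i,\{e\in J:\iota(e)<i\}}$. In particular $\hat C_J=0$ when $|J|>q$.

\emph{The high-order terms are small.} For each $\tau\subseteq\{1,\dots,q\}$, define a client as follows. It starts with the first $Rn$ qubits maximally mixed and the others in $\ket0$, and it carries out the server's gates and measurements. At a query with index in $\tau$, it performs the measurement consisting of the projectors $\hat\Pi_e$, $e\in\{0,1\}^w$, and their complement. The outcome is its guess, and the complement counts as a loss. At any other query, it applies the controlled phase flip for those of its earlier guesses that are still unannounced. This client knows nothing about $F$ beyond what the server tells it.

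Let $\omega_k(F)$ be the sum, over $|\tau|=k$, of the winning probabilities of these clients given $F$. By Lemma~\ref{guess}, $\mathbb E\,\omega_k\le q^kZ^{-18k}\le Z^{-17k}$. Together with Lemma~\ref{overflow}, this shows that, except with probability $2Z^{-25}+\sum_{k\ge1}Z^{-7k}\le4Z^{-7}$, there is no overflow and $\omega_k(F)\le Z^{-10k}$ for all $k\ge1$. Fix such an $F$, and a unit vector $\psi$ in the input subspace.

The operators $\hat V_{J,\iota}$ with $J\subseteq Y$ and $\iota(J)=\tau$ are exactly the winning branches of client $\tau$. Also $\ket\psi\bra\psi$ is at most $2^{Rn}$ times the client's initial state. For $k\ge r$ we have $2^{Rn}\le Z^{400R}\le Z^{4k}$, and so
\[
\sum_{J\subseteq Y,\,|J|=k}\ \sum_\iota\|\hat V_{J,\iota}\psi\|^2\le2^{Rn}\omega_k(F)\le Z^{-6k}.
\]
This sum has at most $(Nq)^k\le Z^{2k}$ terms. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tail}
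\sum_{J\subseteq Y,\,|J|\ge r}\|\hat C_J\psi\|\le\sum_{k\ge r}2^kZ^{-2k}\le1.
\end{equation}

\emph{The first-order term.} Put each element of $Y$ into $M$ independently with probability $\theta$, and define
\[
\phi(\theta)=\mathbb E_M\operatorname{Re}\langle\hat V_\emptyset\psi|\hat V_M\psi\rangle
=\sum_{J\subseteq Y}\theta^{|J|}\operatorname{Re}\langle\hat V_\emptyset\psi|\hat C_J\psi\rangle.
\]
Each $\hat V_M$ is an isometry, so $|\phi|\le1$ on $[0,1]$. By Eq.~\eqref{tail}, the part of $\phi$ of degree less than $r$ is bounded by $2$ there. As $r\ge2$, this part has the same derivative at zero as $\phi$. The Markov brothers' inequality states that a polynomial of degree at most $r$ bounded by $a$ on $[0,1]$ has derivative bounded by $2r^2a$. Thus $|\phi'(0)|\le4r^2$. Finally $\hat C_{\{e\}}=\hat V_e-\hat V_\emptyset$, and so
\[
\sum_{e\in Y}\|(\hat V_e-\hat V_\emptyset)\psi\|^2=-2\phi'(0)\le8r^2\le(3r)^2.\qedhere
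\]
\end{proof}

\subsection{Oblivious Segments}
\label{oblivious}

An oblivious segment has a single list of instructions, so Eq.~\eqref{count} bounds the number of discrete ones. We show that a large sensitivity forces $Y$ to contain many members of a small family of sets.

\begin{lem}\label{obliviouslemma}
Except with probability $Z^{-1}$ over $F$, for every integer $R\ge1$, every oblivious segment on $Rn$ qubits has sensitivity at most $81\sqrt{\bar R}$ on all states.
\end{lem}

\begin{proof}
Put $r=400\min\{R,q\}$, so that $r\le t/2$. The segment touches at most $2s+q(w+1)\le4qw$ qubits, and also at most $Rn\le4Rw$. The touched qubits therefore span a space of dimension at most $Z^r$. We relabel them to come first and ignore the others.

Fix a discrete oblivious segment on this space. Using the empty mask, define
\[
\hat A_e=\tfrac14(\hat V_e-\hat V_\emptyset)^\dagger(\hat V_e-\hat V_\emptyset),\qquad e\in\{0,1\}^w.
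\]
Then $0\le\hat A_e\le\hat I$, and $\sum_e\hat A_e\le q^2\hat I$ by Eq.~\eqref{crude}. For a list $e_1,\dots,e_r$, the operators $\hat D_j=(\hat A_{e_1}+\dots+\hat A_{e_j})/r$ are contractions. Call a set of $r$ strings a \emph{witness} if, for some ordering and some nonnegative integers $k_j$ with $\sum_jk_j\le r\ell$,
\begin{equation}\label{word}
\big\|\hat A_{e_r}\hat D_{r-1}^{k_{r-1}}\hat A_{e_{r-1}}\cdots\hat D_1^{k_1}\hat A_{e_1}\big\|\ge N^{-r}.
\end{equation}

\emph{There are few witnesses.} Fix the exponents, and sum the squared Frobenius norm of the product over $e_r$, then $e_{r-1}$, and so on. Each summation costs at most a factor $q^2$, after which the adjacent contractions can be dropped. The total is at most $Z^rq^{2r}$. There are at most $2^{r\ell+r}=(2N)^r$ choices of exponents. So there are at most $(2q^2N^3Z)^r\le Z^{6r}$ witnesses.

\emph{A large sum contains a witness.} Suppose that $|Y'|\le N$ and that $\sum_{e\in Y'}\hat A_e$ has a unit eigenvector $\varphi$ with eigenvalue $\lambda\ge4r$. Begin with $v=\varphi$, an empty list and $\hat D_0=0$. When the list is $e_1,\dots,e_j$, we have
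\[
\lambda\langle\varphi|v\rangle=r\langle\varphi|\hat D_jv\rangle+\sum_{e\in Y'\setminus\{e_1,\dots,e_j\}}\langle\varphi|\hat A_ev\rangle.
\]
If $|\langle\varphi|\hat D_jv\rangle|\ge2|\langle\varphi|v\rangle|$, replace $v$ by $\hat D_jv$. Otherwise some new $e\in Y'$ has $|\langle\varphi|\hat A_ev\rangle|\ge|\langle\varphi|v\rangle|/N$. In that case append $e$ to the list and replace $v$ by $\hat A_ev$. The overlap never exceeds $1$, so at most $r\ell$ doubling steps occur before the list has $r$ elements. The list then satisfies Eq.~\eqref{word}.

Put $k=\lfloor t/r\rfloor$, so that $t/2\le kr\le t$. By Lemma~\ref{spread}, the probability that $Y$ contains $k$ disjoint witnesses is at most $Z^{6kr}Z^{-49kr}\le Z^{-21t}$. Take a union bound over the $Z^t$ segments and the $q$ values of $r$. Except with probability $Z^{-1}$, a maximal disjoint family of witnesses in $Y$ always has a union $B$ with at most $t$ elements. Mask $B$ at every query. Since $Y\setminus B$ contains no witness, $\|\sum_{e\in Y\setminus B}\hat A_e\|<4r$. The sensitivity is thus at most $4\sqrt r\le80\sqrt{\bar R}$, and rounding adds at most $1$.
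\end{proof}

\subsection{Time Complexity}
\label{time}

We can now state and prove our main result.

\begin{thm}\label{main}
There are positive constants $c$, $C$ and $m_0$ with the following property. For all integers $m_0\le m\le\ell$ and $n\ge Cm^2\ell\log\ell$, there is a Bayesian network with $n$ nodes and indegree at most $m$, in which every possible evidence string has probability $p=2^{-\ell}$, such that for every integer $R\ge1$:
\begin{enumerate}
\item Every inference algorithm on $Rn$ qubits, in the sense of Definition~\ref{algorithm}, that samples the posterior with total variation error at most $1/2$ has cost
\begin{equation}\label{adaptivebound}
T\ge\frac{cn}L\min\left\{\frac1p,\ \frac{2^m}{\bar R\sqrt p}\right\}.
\end{equation}
\item If the algorithm is also oblivious, then
\begin{equation}\label{obliviousbound}
T\ge\frac{cn}L\min\left\{\frac1p,\ \frac{2^m}{\sqrt{\bar Rp}}\right\}.
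\end{equation}
\end{enumerate}
Here $L=m+\log n$ and $\bar R=\min\{R,2^m\}$. Both bounds hold even if the error is averaged over evidence drawn from the network.
\end{thm}

\begin{proof}
Choose $F$ so that the hash is injective, Lemma~\ref{adaptivelemma} holds for all $0\le R\le2^m$, and Lemma~\ref{obliviouslemma} holds. This is possible because $Z^{-48}+4(Z+1)Z^{-7}+Z^{-1}<1$.

The proofs of Eqs.~\eqref{hyb} and~\eqref{crude} also apply to the whole algorithm, taken as one tree with at most $T/w$ queries and the empty mask. They give the usual search bound $\sqrt{N/2}\le1+2T/w$, that is, $T=\Omega(n\sqrt N)$. This proves Eq.~\eqref{adaptivebound} when $R\ge2^m$. It proves both bounds when $q=0$, since then $2^m=\mathcal{O}(L)$. In the remaining cases $q\ge1$, so $s=\Omega(n2^m/L)$, and either $R<2^m$ or the algorithm is oblivious.

Suppose that $T<s$. The algorithm is then a single segment that uses at most $n2^m$ qubits and starts from the all-zero state. Lemma~\ref{adaptivelemma} with $R=0$ and Lemma~\ref{hybrid} give $\sqrt{N/2}\le\sqrt{t+1}+7$. This is false, because $t\le N/32$ and $N$ is large.

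Hence $T\ge s$ and $K\le2T/s$. By Eq.~\eqref{hyb}, either $Kt+1\ge N/8$ or $K\Delta\ge\sqrt{N/8}$. Therefore
\[
T=\Omega\left(s\min\left\{\frac Nt,\frac{\sqrt N}\Delta\right\}\right)
=\Omega\left(\frac nL\min\left\{N,\frac{2^m\sqrt N}\Delta\right\}\right).
\]
Substitute $\Delta=300R+7$ from Lemma~\ref{adaptivelemma}, or $\Delta=81\sqrt{\bar R}$ from Lemma~\ref{obliviouslemma}.
\end{proof}

\section{Circuit Constructions}
\label{upper}

It remains to show that no network is much harder than Eq.~\eqref{obliviousbound} indicates. The idea of amplifying a mass-produced batch of trials is due to Huggins, Khattar and Wiebe \cite{HKW}. We combine it with the sorting-based lookup of Beals \emph{et al.} \cite{Beals}, and we keep track of qubits and precision.

\begin{thm}\label{construction}
Let a Bayesian network have indegree at most $m$ and $n\ge m^2$ nodes. Let $2^{-n}\le p\le1/2$ and $R\ge4$. There is an oblivious inference algorithm on $Rn$ qubits that samples from $P(\mathcal Q|\mathcal E=e)$ with total variation error at most $1/10$ whenever $P(e)\ge p$, at cost
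\begin{equation}
nL^{\mathcal{O}(1)}\min\left\{\frac1p,\ \frac{2^m}{\sqrt{\bar Rp}}\right\}.
\end{equation}
\end{thm}

\begin{proof}
A query with its control in the state $\ket+$ tests whether a register holds $e$. The controller can therefore draw $\mathcal{O}(1/p)$ classical samples, test each one, and output the first that matches. This costs $\mathcal{O}(n/p)$. We turn to the second bound.

\emph{Rounding the tables.} Let $\eta$ be a small constant. In each row of each table, raise the probability of the rarer value to at least $\eta p/n$. This changes the joint distribution by at most $\eta p$ in total variation. Next round that probability down to the form $\exp(-k\eta/n)$, where the integer $k$ has $b=\mathcal{O}(\log n)$ bits. This multiplies each joint probability by a factor between $\exp(-\eta)$ and $\exp(\eta)$. The posterior moves by $\mathcal{O}(\eta)$, and the evidence retains probability at least $p/2$.

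To sample a node, prepare $b$ independent coin qubits, with coin $j$ equal to $1$ with probability $\exp(-2^j\eta/n)$. Look up $k$ and the rarer value. Give the node the rarer value exactly when all the coins selected by the binary digits of $k$ equal $1$. A coherent trial thus takes $n(b+1)$ Boolean lookups, together with $\mathcal{O}(nb)$ other gates and qubits.

\emph{Sharing the lookups.} Let $D\le2^m$ be a power of two. To read one Boolean table at $D$ quantum addresses, divide it into $2^m/D$ blocks of $D$ entries. For each block, sort its entries together with the $D$ requests by address, placing entries first in case of a tie. Batcher's network \cite{Batcher} does this with $\mathcal{O}(Dm^2)$ comparisons, each using $\mathcal{O}(m)$ gates and one stored bit. In one sweep, let each request copy the value of its predecessor if their addresses agree. Undo the swaps, add the values into the output qubits, and uncompute the workspace. The $D$ lookups take $\mathcal{O}(2^mm^3)$ gates in all, and $\mathcal{O}(Dm^2)$ reusable ancillas. Hence $D$ independent trials can be prepared with $\mathcal{O}(nb2^mm^3)$ gates on at most $C'Dnb$ qubits, for a constant $C'$ that also covers the ancillas used below.

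\emph{Amplifying.} Fixed-point amplitude amplification \cite{YLC} raises any success probability of at least $\lambda$ to $0.99$ with $\mathcal{O}(\lambda^{-1/2})$ iterations, and it preserves the normalized successful component up to a phase. If $D\le1/p$, at least one of the $D$ trials matches $e$ with probability $\Omega(Dp)$. A phase can be applied to this event with $2D$ queries and $\mathcal{O}(D)$ other gates. After amplifying, test and measure the trials and output the first match. Conditioned on there being a match, it has the posterior distribution of the rounded network. The cost is $nL^{\mathcal{O}(1)}2^m/\sqrt{Dp}$.

If $1/p\le\bar R$, the first bound is already the smaller one. Otherwise, if $\bar R\ge C'b$, take $D$ to be the largest power of two not exceeding $\bar R/(C'b)$. If $\bar R<C'b$, amplify a single trial prepared by the $\mathcal{O}(n2^m)$-gate circuit of \cite{LYC}, which fits in $4n$ qubits. In each case the claimed bound follows.
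\end{proof}

Table~\ref{summary} collects the bounds for rare evidence.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
Qubits & Feed-forward & Lower bound & Upper bound\\ \hline
$4n$ & allowed & $n2^mp^{-1/2}/L$ & $n2^mp^{-1/2}$ \cite{LYC}\\
$Rn$, $4\le R\le2^m$ & allowed & $n2^mp^{-1/2}/(RL)$ & $n2^m(Rp)^{-1/2}L^{\mathcal{O}(1)}$\\
$Rn$, $4\le R\le2^m$ & none & $n2^m(Rp)^{-1/2}/L$ & $n2^m(Rp)^{-1/2}L^{\mathcal{O}(1)}$\\
unlimited & none & $n2^{m/2}p^{-1/2}/L$ & $n2^{m/2}p^{-1/2}L^{\mathcal{O}(1)}$
\end{tabular}
\caption{\label{summary} Worst-case cost of one posterior sample in the model of Definition~\ref{algorithm}, with constant factors omitted. The parameters satisfy Eq.~\eqref{range} and $p=2^{-\ell}\le4^{-m}$.}
\end{table}

\section{Conclusion}
\label{conclusion}

For black-box evidence and parameters in the range of Eq.~\eqref{range}, we have determined how far the gate count of \cite{LYC} can be lowered with $\mathcal{O}(n)$ qubits. When $p\le4^{-m}$, at most a factor $\mathcal{O}(m+\log n)$ can be saved, however much classical help is available. When $4^{-m}\le p\le2^{-m}$, classical rejection sampling is already optimal to within that factor. For $p\le4^{-m}$ and fixed $0<\alpha\le1$, replacing $2^m$ by $2^{(1-\alpha)m}$ requires $\Omega(n2^{\alpha m}/L)$ qubits. Without feed-forward, no number of qubits reduces $2^m$ below $\Omega(2^{m/2}/L)$.

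The proof leaves two gaps. With feed-forward and $R\le2^m$, our upper and lower bounds differ by $\sqrt R$, and for larger $R$ our lower bound says no more than the search bound. The loss enters through the Markov brothers' inequality, which allows $R$ stored evidence strings to be worth $R$ sequential Grover iterations. Also, Eq.~\eqref{range} stops short of $p=2^{-\Theta(n)}$ by a factor $m^2\log n$ in the exponent. This factor is the size of the isolating map in Lemma~\ref{isolate}, so a smaller map would extend the range directly.

\end{document}
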